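\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{tm}{Theorem}[section]
\newtheorem{df}[tm]{Definition}
\newtheorem{lm}[tm]{Lemma}
\newtheorem{co}[tm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[tm]{Example}
\newtheorem{re}[tm]{Remark}

\newcommand{\X}{\mathbf X}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\cc}{\mathbf c}
\newcommand{\one}{\mathbf 1}
\newcommand{\Sa}{\mathbf S}
\newcommand{\Om}{\mathbf \Omega}
\newcommand{\E}{\mathbf E}
\newcommand{\Pb}{\mathbf{Pr}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathcal B}
\newcommand{\U}{\mathcal U}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Br}{Br}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ch}{ch}

\title{Near-Optimal McDiarmid-Type Inequalities for\\
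Graph-Dependent Variables and Stability Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning theory for dependent samples needs a substitute for McDiarmid's inequality.
When the dependence among $n$ variables is described by a graph, the known general
substitute is governed by the forest complexity of Zhang, Liu, Wang and Wang. We prove
an inequality governed by a new parameter, the separator complexity, which is never
larger and can be smaller by a factor of order $\sqrt n$. For every graph and every
vector of Lipschitz coefficients, its exponent is optimal up to a factor $O(\log^2 n)$.
It is optimal up to a constant factor for forests and for grids of dimension at least
three. It follows that a graph forces a law of large numbers for Lipschitz functions
exactly when its treewidth is $o(n)$. In particular bounded degree is not enough,
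which answers a question of Paulin. Finally, we prove a stability bound that keeps the
i.i.d.\ rate on every dependency graph of bounded degree.
\end{abstract}

\section{Introduction}

Generalization bounds are built from concentration inequalities. Bounds based on
algorithmic stability \cite{BE} need concentration for general Lipschitz functions of
the sample, which McDiarmid's inequality \cite{McD} provides for independent data.
There are extensions under mixing conditions \cite{KR,MR} and for finitary codings of
i.i.d.\ fields \cite{CGT}, and these require quantitative information on the
dependence. A dependency graph requires less: it only records which groups of
variables are independent.

For sums of graph-dependent variables, Janson \cite{Janson} showed that Hoeffding's
exponent has to be divided by at most the fractional chromatic number. His method
extends to functions that decompose into suitable sums \cite{UAG,Zhang}. Paulin
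\cite{Paulin} treated all Lipschitz functions of variables that are local functions
of independent ones. He gave a counterexample under a weaker notion of local
dependence, and left open whether a dependency graph of bounded degree implies
concentration.

Zhang, Liu, Wang and Wang \cite{ZLWW} proved an inequality for all Lipschitz functions
and all dependency graphs. They merge vertices until the graph becomes a forest, and
call the least cost of doing so the forest complexity. Zhang \cite{Zhang} returned to
forests and asked whether the method adapts to general graphs without ad hoc merging.
To our knowledge the weighted form of the inequality of \cite{ZLWW}, which is
Theorem~2.10 in the survey \cite{ZA}, is still the best general result, and no lower
bound was known to indicate how far it could be improved.

In this paper we determine the best possible exponent, up to logarithmic factors, for
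every graph and all Lipschitz coefficients. The upper bound takes the graph apart by
two operations, deleting vertices and splitting along a separator. The lower bound
hides a random bit in a bramble of the graph by secret sharing. With unit
coefficients, the optimal variance parameter is $O(n\log n)$ for all planar graphs,
whereas \cite{ZLWW} obtains $O(n^{3/2})$ for the square grid. It is
$\Theta(n^{2-2/d})$ for grids of dimension $d\ge3$, and $\Theta(n^2)$ for some
bipartite graphs of maximum degree three. A multiscale version of the lower bound
shows that it is superlinear already on the square grid.

Section 2 fixes notation and recalls earlier results. Section 3 presents the
concentration inequalities, the lower bounds and examples. Section 4 gives
generalization bounds for stable algorithms, and Section 5 lists what remains open.
Full proofs are in the appendices.

\section{Preliminaries}

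Let $G$ be a simple graph on $V=[n]$ with maximum degree $\Delta$, and let
$\Om=\prod_{i\in V}\Omega_i$ be a product of Polish spaces. All functions are Borel.
We fix a nonzero $\cc\in\R_+^n$ and write $c(S)=\sum_{i\in S}c_i$,
$\cc_S=(c_i)_{i\in S}$ and $\X_S=(X_i)_{i\in S}$. A graph on a subset of $V$ inherits
the weights $c_i$.

\begin{df}[$\cc$-Lipschitz]
A function $f:\Om\to\R$ is $\cc$-Lipschitz if
$|f(\x)-f(\x')|\le c(\{i:x_i\ne x_i'\})$ for all $\x,\x'\in\Om$.
\end{df}

\begin{df}[Dependency Graphs]
A random vector $\X$ in $\Om$ is $G$-dependent if $\X_I$ and $\X_J$ are independent
whenever $I,J\subseteq V$ are disjoint and no edge of $G$ joins them.
\end{df}

\begin{df}[Optimal Constant]
$K(G,\cc)$ is the infimum of all $K>0$ such that
\[
\Pb(f(\X)-\E f(\X)\ge t)\le\exp(-2t^2/K)
\]
for all $\Om$, all $G$-dependent $\X$, all $\cc$-Lipschitz $f$ and all $t>0$.
\end{df}

Integrating the tails of $f$ and $-f$ gives
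\begin{equation}\label{eq:var}
\Var f(\X)\le K(G,\cc).
\end{equation}
McDiarmid's inequality says that $K(G,\cc)\le\|\cc\|_2^2$ when $G$ has no edges. For
general $G$, a \emph{forest approximation} is a map $\phi$ from $V$ to the vertices of
a forest $F$ that sends adjacent vertices to equal or adjacent ones. Put
$\tilde c_u=c(\phi^{-1}(u))$ and
\[
D(G,\cc)=\min_{(\phi,F)}\Big(\sum_{uv\in E(F)}(\tilde c_u+\tilde c_v)^2
+\sum_{T\text{ a component of }F}\ \min_{u\in T}\tilde c_u^2\Big).
\]
The \emph{forest complexity} is $\Lambda(G)=D(G,\one)$, where $\one=(1,\dots,1)$.

\begin{tm}[{\cite[Theorem 3.6 and Lemma A.5]{ZLWW}}]\label{tm:old}
$K(G,\cc)\le D(G,\cc)\le\Lambda(G)\|\cc\|_\infty^2$.
\end{tm}

A \emph{tree decomposition} of $G$ is a family of bags $B_t\subseteq V$, indexed by
the nodes of a tree, such that each edge lies in a bag and the bags containing any
given vertex form a nonempty subtree. The \emph{treewidth} $\tw(G)$ is the least
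possible value of $\max_t|B_t|-1$. A \emph{bramble} $\B$ is a nonempty family of
nonempty connected vertex sets, any two of which intersect or are joined by an edge.
Its \emph{order} $\ord_\cc(\B)$ is the least $c(S)$ over the sets $S$ that meet every
member of $\B$. We use two standard facts.
\begin{enumerate}
\item[(F1)] The maximum of $\ord_\one(\B)$ over the brambles of $G$ is $\tw(G)+1$
\cite{ST}.
\item[(F2)] For each $Y\subseteq V$ there is a set $S$ with $|S|\le\tw(G)+1$ such that
each component of $G-S$ has at most $|Y|/2$ vertices of $Y$. The components can be
divided into two groups, each with at most $2|Y|/3$ vertices of $Y$
\cite[Section 7.6]{Cygan}.
\end{enumerate}

\section{Near-Optimal Concentration for Graph-dependent Random Variables}

We treat forests first and general graphs next. We then prove lower bounds and
evaluate both sides on examples.

\subsection{Concentration for Acyclic Graphs}

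The bound of \cite{ZLWW} for forests contains $\sum_{ij\in E(G)}(c_i+c_j)^2$, which
counts each coefficient once for every incident edge. This dependence on the degrees
can be removed.

\begin{tm}\label{tm:forest}
If $G$ is a forest, $\X$ is $G$-dependent and $f$ is $\cc$-Lipschitz, then for all
$t>0$,
\[
\Pb(f(\X)-\E f(\X)\ge t)\le\exp\Big(-\frac{t^2}{2\|\cc\|_2^2}\Big).
\]
\end{tm}

The proof (Appendix~\ref{app:dec}) splits the forest into stars and deletes the centre
of each. No forest approximation achieves this. Indeed, both ends of any edge lie in
one of the sets whose weights are squared in $D$, so
$D(G,\cc)\ge2\sum_{ij\in E(G)}c_ic_j$. For a star with $N$ leaves of weight $1$ and a
centre of weight $\sqrt N$, this is $2N^{3/2}$, while $\|\cc\|_2^2=2N$.

\subsection{Concentration for General Graphs}

A \emph{separation} of $G$ is a pair $(A,B)$ with $A\cup B=V(G)$ such that
$A\setminus B$ and $B\setminus A$ are nonempty and no edge joins them. Its
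\emph{sides} $G_A$ and $G_B$ are the induced graphs $G[A]$ and $G[B]$ with all edges
inside $A\cap B$ added.

\begin{df}[Separator Complexity]
Set $\Gamma(G,\cc)=0$ if $G$ has no vertices. Otherwise let $\Gamma(G,\cc)$ be the
smallest of the numbers
\begin{align*}
&\big(c(S)+\sqrt{\Gamma(G-S,\cc)}\big)^2,&&\emptyset\ne S\subseteq V(G)
&&\text{(deletion)},\\
&\Gamma(G_A,\cc)+\Gamma(G_B,\cc),&&(A,B)\text{ a separation of }G
&&\text{(splitting)}.
\end{align*}
\end{df}

Both operations reduce the number of vertices, so $\Gamma$ is well defined, and any
sequence of operations bounds it from above. In particular $\Gamma(G,\cc)$ is at most
$c(V)^2$, and at most the sum of its values on the components of $G$.

\begin{tm}\label{tm:main}
If $\X$ is $G$-dependent and $f$ is $\cc$-Lipschitz, then for all $t>0$,
\[
\Pb(f(\X)-\E f(\X)\ge t)\le\exp\Big(-\frac{2t^2}{\Gamma(G,\cc)}\Big).
\]
Moreover, with the minimum taken over the tree decompositions of $G$,
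\begin{equation}\label{eq:chain}
\Gamma(G,\cc)\le\min\sum_tc(B_t)^2\le D(G,\cc)\le\Lambda(G)\|\cc\|_\infty^2.
\end{equation}
\end{tm}

Thus Theorem~\ref{tm:main} contains both Theorem~\ref{tm:old} and McDiarmid's
inequality. The splitting rule generalizes the leaves-to-root exposure of \cite{ZLWW}.
It rests on the fact that $\X_B$ is $G_B$-dependent conditionally on
$\X_{A\setminus B}$. See Appendices~\ref{app:main} and~\ref{app:dec}.

\subsection{Lower Bounds for General Graphs}

\begin{df}[Bramble Packing]
$\Br(G,\cc)$ is the maximum of $\sum_j\ord_\cc(\B_j)^2$ over collections of brambles
$\B_j$ of $G$ whose vertex sets $\bigcup\B_j$ are pairwise disjoint.
\end{df}

\begin{tm}\label{tm:opt}
Let $\eta=\log_2(2n)$. For every graph $G$ and every $\cc$,
\[
\tfrac14\Br(G,\cc)\le K(G,\cc)\le\Gamma(G,\cc)
\le\eta\min\{\eta,(7\Delta+2)^2\}\Br(G,\cc).
\]
\end{tm}

So on no graph can the exponent of Theorem~\ref{tm:main} be improved by more than a
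factor $4\log_2^2(2n)$, or by more than $O(\log n)$ if the degree is bounded. The
brambles $\{\{i\}\}$ give $\Br(G,\cc)\ge\|\cc\|_2^2$, so Theorem~\ref{tm:forest} is
optimal within a factor $16$ for every forest and every $\cc$.

For the lower bound we share one random bit, independently, within each member of a
bramble. This is a classical secret sharing scheme \cite{BL}, and Paulin's
counterexample for weak local dependence \cite[Example 1.1]{Paulin} shares a bit
within disjoint pairs in the same way. The new point is that the bramble axioms make
the shares $G$-dependent. See Appendix~\ref{app:opt}.

For equal coefficients, both bounds can be expressed through treewidth.

\begin{tm}\label{tm:tw}
\begin{enumerate}
\item[(a)] With $k=\tw(G)+1$, we have $k^2/4\le K(G,\one)\le\Gamma(G,\one)\le100kn$.
Some $\one$-Lipschitz function of a $G$-dependent vector takes the values $\pm k/2$
with probability $1/2$ each.
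\item[(b)] Let $a\ge1$ and $0\le\alpha\le1$. If $\tw(G[U])+1\le a|U|^\alpha$ for all
nonempty $U\subseteq V$, then
\[
\Gamma(G,\one)=
\begin{cases}
O_\alpha(a^2n),&\alpha<1/2,\\
O(a^2n\log(2n)),&\alpha=1/2,\\
O_\alpha(a^2n^{2\alpha}),&\alpha>1/2.
\end{cases}
\]
\end{enumerate}
\end{tm}

The proof is in Appendix~\ref{app:tw}. Part (a) immediately gives the following.

\begin{co}
Let $G_n$ be a graph on $n$ vertices. Then $(f_n(\X_n)-\E f_n(\X_n))/n\to0$ in
probability for all $G_n$-dependent vectors $\X_n$ and all $\one$-Lipschitz $f_n$ if
and only if $\tw(G_n)=o(n)$.
\end{co}

\subsection{Illustrations and Examples}

\begin{ex}[$G$ is an expander]\label{ex:exp}
Cubic expanders have treewidth linear in their number of vertices \cite{GM}.
Subdividing each edge once gives bipartite graphs with $\Delta=3$ and
$\tw(G)=\Omega(n)$. By Theorem~\ref{tm:tw}(a), some $\one$-Lipschitz function of a
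$G$-dependent vector is almost surely at distance $\Omega(n)$ from its mean. This
answers the question of \cite{Paulin} in the negative. It also shows that Janson's
inequality does not extend from sums to Lipschitz functions.
\end{ex}

\begin{ex}[$G$ is planar]
Graphs on $m$ vertices that exclude a fixed minor have treewidth $O(\sqrt m)$
\cite{AST}. Hence $\Gamma(G,\one)=O(n\log n)$ on every such class, whatever the
degrees.

Forest complexity can be far larger. Let $G$ be a path on $N$ vertices together with a
hub adjacent to all of them. Deleting the hub gives $\Gamma(G,\one)=O(N)$. In a forest
approximation, let the class of the hub have $r$ vertices. If $r>N/2$, the cost is at
least $N^2/4$. Otherwise, the remaining nonempty classes are all adjacent to that of
the hub, so no two of them are adjacent. Each is therefore a union of the at most $r$
remaining segments of the path. Their sizes $n_i$ sum to at least $N/2$, so the cost
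is at least $\sum_i(r+n_i)^2\ge rN+N^2/(4r)\ge N^{3/2}$. Thus
$\Lambda(G)=\Omega(N^{3/2})$.
\end{ex}

\begin{ex}[$G$ is a grid]\label{ex:grid}
Let $G$ be the grid $[L]^d$, with $d\ge2$ fixed and $n=L^d$. Subgraphs of $\Z^d$ on $m$
vertices have balanced separators of size $O(m^{1-1/d})$ \cite{MTTV}, and so, by
recursion, treewidth $O(m^{1-1/d})$. Thus Theorem~\ref{tm:tw}(b) applies with
$\alpha=1-1/d$.

The connected sets with more than $n/2$ vertices form a bramble. Join each ordered
pair of vertices by the path that corrects the coordinates one after another. A set
meeting every member of the bramble meets at least $n^2/2$ of these paths, and each
vertex lies on at most $dL^{d+1}$ of them. So the order is at least $L^{d-1}/(2d)$,
and
\[
K(G,\one)=\Theta(n^{2-2/d})\qquad\text{for }d\ge3.
\]
\end{ex}

For $d=2$, (F1) gives $\Br(G,\one)=O(n)$, and one might expect McDiarmid's inequality
to hold up to a constant. It does not.

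\begin{tm}\label{tm:grid}
There are constants $C_1,C_2>0$ such that every sufficiently large square grid $G$
satisfies
\[
C_1\,\frac{n\sqrt{\log n}}{\log\log n}\le K(G,\one)\le C_2\,n\log n.
\]
\end{tm}

The upper bound replaces the estimate $O(n^{3/2})$ of \cite[Example 3.9]{ZLWW}. For
the lower bound we hide one bit in every dyadic square. Changing a bit requires
changing the variables along a curve that crosses its square. A curve is nearly
straight at most scales, by a discrete form of an estimate of Jones \cite{Jones}, and
this limits its effect on a typical configuration. The multiscale counting of curves
is in the spirit of Leighton and Shor \cite{LS}. See Appendix~\ref{app:grid}.

\section{Generalization Bounds for Learning from Graph-Dependent Data}

Let $\Sa=((x_i,y_i))_{i\in[n]}$ be a $G$-dependent sample whose points all have law
$\mathcal D$, and let $\ell$ be a loss with values in $[0,M]$. An algorithm maps $\Sa$
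to a hypothesis $f_\Sa$. As in \cite{ZLWW}, we compare
\[
R(f)=\E_{(x,y)\sim\mathcal D}\,\ell(y,f(x))\qquad\text{and}\qquad
\widehat R(f)=\frac1n\sum_{i=1}^n\ell(y_i,f(x_i)).
\]

\subsection{Bounds via Algorithmic Stability}

\begin{df}[Uniform Stability \cite{BE}]
An algorithm is $\beta_j$-uniformly stable if removing one point from any sample $\Sa$
of size $j$ changes $\ell(y,f_\Sa(x))$ by at most $\beta_j$, for every $(x,y)$.
\end{df}

\begin{tm}\label{tm:stab}
Suppose the algorithm is $\beta_j$-uniformly stable for each $j\le n$. Put
$\beta_{n,\Delta}=\max_{0\le j\le\Delta}\beta_{n-j}$ and $\theta=4\beta_n+M/n$. For
every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R(f_\Sa)\le\widehat R(f_\Sa)+2(\Delta+1)\beta_{n,\Delta}
+\sqrt{\min\{\theta^2\,\Gamma(G,\one),\ (\Delta+1)M\theta\}\,\frac{\ln(1/\delta)}2}.
\]
\end{tm}

Theorem 4.4 of \cite{ZLWW} has $\theta^2\Lambda(G)$ in place of the minimum. The first
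entry of the minimum comes from Theorem~\ref{tm:main}. The second cannot come from the
Lipschitz property alone, by Example~\ref{ex:exp}. We obtain it from a differential
inequality for the moment generating function, in the manner of Chatterjee's use of
Stein's method \cite{Cha}. See Appendix~\ref{app:stab}.

\begin{re}
If $\beta_j=O(1/j)$ and $M,\Delta$ are bounded, the bound on
$R(f_\Sa)-\widehat R(f_\Sa)$ is $O(\sqrt{\ln(e/\delta)/n})$, even on expanders. For
i.i.d.\ data the second entry has the order obtained by Feldman and Vondr\'ak
\cite{FV}. We do not improve the sharper i.i.d.\ bounds known for larger $\beta_n$,
such as \cite{BKZ}.
\end{re}

\subsection{Application: Learning from $m$-dependent Spatial Data}

Let $m\ge1$. A sample indexed by $[L]^d$ is \emph{$m$-dependent} if any two of its
parts at $\ell_\infty$-distance more than $m$ are independent. It then has a
dependency graph with $\Delta+1\le(2m+1)^d$, and Theorem~\ref{tm:stab} gives the
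following.

\begin{co}
Let $n=L^d\ge2(2m+1)^d$, $M=O(1)$ and $\beta_j=O(1/j)$. For an $m$-dependent sample,
with probability at least $1-\delta$,
\[
R(f_\Sa)\le\widehat R(f_\Sa)+O\Big(\sqrt{(2m+1)^d\ln(e/\delta)/n}\Big).
\]
\end{co}

This dependency graph contains the grid. By Example~\ref{ex:grid}, the term
$\theta\sqrt{\Lambda(G)}$ in the earlier bound is therefore at least of order
$Mn^{-1/d}$, however the forest approximation is chosen.

\section{Conclusion and Future Work}

Separator complexity determines the concentration of Lipschitz functions under graph
dependence up to logarithmic factors. Several questions remain.
\begin{itemize}
\item We do not determine $K(G,\cc)$ up to a constant for all graphs. On the square
grid a gap of $(\log n)^{1/2+o(1)}$ remains.
\item For forests we prove $K(G,\cc)\le4\|\cc\|_2^2$. Can $4$ be replaced by $2$,
which is Janson's constant for sums?
\item Our lower bounds use finite but very large alphabets. What is the optimal
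constant for binary variables?
\end{itemize}

\appendix
\section{Omitted Proofs in Section 3}

\subsection{Proof of the tail bound in Theorem~\ref{tm:main}}\label{app:main}

Say that $G$ \emph{admits} $K$ if
$\E e^{\lambda(f(\X)-\E f(\X))}\le e^{\lambda^2K/8}$ for all $\lambda\in\R$, all
$G$-dependent $\X$ and all $\cc$-Lipschitz $f$. The graph without vertices admits $0$.
Lipschitz functions are bounded, so all expectations below exist.

\begin{lm}[Deletion]\label{lm:del}
If $G-S$ admits $K$, then $G$ admits $(c(S)+\sqrt K)^2$.
\end{lm}

\begin{proof}
By Lusin's theorem there are nonempty compact sets $C_1,C_2,\ldots\subseteq\Om$ such
that each restriction $f|_{C_m}$ is continuous and $\X\in C=\bigcup_mC_m$ almost
surely. For $\y\in\prod_{i\notin S}\Omega_i$ put
\[
g(\y)=\inf_{\x\in C}\Big(f(\x)+\sum_{i\notin S}c_i\one_{\{x_i\ne y_i\}}\Big).
\]
The infimum over each $C_m$ is lower semicontinuous in $\y$, so $g$ is Borel. It is
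$\cc_{V\setminus S}$-Lipschitz, being an infimum of such functions. For $\x\in C$ we
have $f(\x)-c(S)\le g(\x_{V\setminus S})\le f(\x)$, where the first inequality is the
Lipschitz property of $f$. Thus $f(\X)=g(\X_{V\setminus S})+Y$ with $0\le Y\le c(S)$
almost surely. The vector $\X_{V\setminus S}$ is $(G-S)$-dependent. H\"older's
inequality and Hoeffding's lemma for $Y$ give
\[
\E e^{\lambda(f(\X)-\E f(\X))}\le\exp\big(\lambda^2(pK+q\,c(S)^2)/8\big)
\qquad(p,q>1,\ 1/p+1/q=1).
\]
The infimum of $pK+q\,c(S)^2$ is $(\sqrt K+c(S))^2$.
\end{proof}

\begin{lm}[Splitting]\label{lm:split}
Let $(A,B)$ be a separation of $G$. If $G_A$ admits $K_A$ and $G_B$ admits $K_B$, then
$G$ admits $K_A+K_B$.
\end{lm}

\begin{proof}
Put $I=A\setminus B$, $J=B\setminus A$ and $Z=f(\X)$. Let $P,Q\subseteq B$ be disjoint
and non-adjacent in $G_B$. At most one of them meets the clique $A\cap B$, so we may
assume $Q\subseteq J$. Then no edge of $G$ joins $Q$ to $I\cup P$, so $\X_Q$ is
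independent of $(\X_I,\X_P)$. Hence the regular conditional law of $(\X_P,\X_Q)$ given
$\X_I$ is almost surely a product. There are finitely many pairs $P,Q$, so almost
surely the conditional law of $\X_B$ is $G_B$-dependent. With $\X_I$ fixed, $f$ is a
$\cc_B$-Lipschitz function of $\X_B$. This gives the first inequality below, and the
second follows by symmetry:
\begin{equation}\label{eq:cond}
\E\big[e^{\lambda(Z-\E[Z|\X_I])}\,\big|\,\X_I\big]\le e^{\lambda^2K_B/8},\qquad
\E\big[e^{\lambda(Z-\E[Z|\X_J])}\,\big|\,\X_J\big]\le e^{\lambda^2K_A/8}.
\end{equation}
Since $\X_I$ and $\X_J$ are independent,
$\E[Z|\X_I]-\E Z=\E\big[Z-\E[Z|\X_J]\,\big|\,\X_I\big]$. By \eqref{eq:cond} and
Jensen's inequality,
\[
\E e^{\lambda(Z-\E Z)}
\le e^{\lambda^2K_B/8}\,\E e^{\lambda(\E[Z|\X_I]-\E Z)}
\le e^{\lambda^2K_B/8}\,\E e^{\lambda(Z-\E[Z|\X_J])}
\le e^{\lambda^2(K_A+K_B)/8}.\qedhere
\]
\end{proof}

By Lemmas~\ref{lm:del} and~\ref{lm:split} and induction on the number of vertices, $G$
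admits $\Gamma(G,\cc)$. Markov's inequality with $\lambda=4t/\Gamma(G,\cc)$ gives the
tail bound.\qed

\subsection{Proofs of \eqref{eq:chain} and Theorem~\ref{tm:forest}}\label{app:dec}

\begin{proof}[Proof of \eqref{eq:chain}]
We prove $\Gamma(G,\cc)\le\sum_tc(B_t)^2$ by induction on the number of bags. If some
bag equals $V$, use $\Gamma(G,\cc)\le c(V)^2$. Otherwise let $A$ be a leaf bag and $B$
the union of the other bags. The set $A\cap B$ lies in the bag next to $A$. If $B=V$,
we can therefore discard $A$. If not, $(A,B)$ is a separation, the other bags form a
tree decomposition of $G_B$, and $\Gamma(G,\cc)\le c(A)^2+\Gamma(G_B,\cc)$.

Next take a forest approximation $(\phi,F)$, and root each component of $F$ at a
vertex minimizing $\tilde c_u$. Give a root $u$ the bag $\phi^{-1}(u)$, and give a
vertex $u$ with parent $v$ the bag $\phi^{-1}(u)\cup\phi^{-1}(v)$. Joining the roots
by a path yields a tree decomposition, and $\sum_tc(B_t)^2$ is the cost of $(\phi,F)$.
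The last inequality of \eqref{eq:chain} holds because
$\tilde c_u\le|\phi^{-1}(u)|\,\|\cc\|_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:forest}]
It suffices to show $\Gamma(G,\cc)\le4\|\cc\|_2^2$ for a rooted tree. Let $\ch(v)$ be
the set of children of $v$, and let $V'$ consist of the root and all vertices that
have children. We claim
\[
\Gamma(G,\cc)\le\sum_{v\in V'}\big(c_v+\|\cc_{\ch(v)}\|_2\big)^2.
\]
If $V'$ is just the root, delete it; what remains has no edges. Otherwise take a
deepest $v\in V'$ and split with $A=\{v\}\cup\ch(v)$ and $B=V\setminus\ch(v)$. Since
$A\cap B=\{v\}$, no edge is added, and induction proves the claim. Finally use
$(x+y)^2\le2x^2+2y^2$ and the disjointness of the sets $\ch(v)$.
\end{proof}

\subsection{Proof of Theorem~\ref{tm:opt}}\label{app:opt}

\begin{lm}\label{lm:secret}
For every bramble $\B$ of $G$ there are a finitely valued $G$-dependent vector $\X$
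and a function $\xi$ on its support with the following properties. The variable
$\xi(\X)$ is uniform on $\{\pm1\}$. If $\xi(\x)\ne\xi(\x')$, then $\{i:x_i\ne x_i'\}$
meets every member of $\B$.
\end{lm}

\begin{proof}
Draw a uniform sign $\xi$. Given $\xi$, independently for each $B\in\B$, draw signs
$(Y_{B,i})_{i\in B}$ uniformly subject to $\prod_{i\in B}Y_{B,i}=\xi$. Let
$X_i=(Y_{B,i})_{B\ni i}$, which is a constant if no member contains $i$. For each
$B\in\B$, the sign $\xi$ is a function of $\X_B$. This gives both stated properties.

It remains to check $G$-dependence. Let $I,J$ be disjoint and non-adjacent. They
cannot both contain a member of $\B$, so suppose $J$ contains none. If $B\in\B$ meets
$J$, then $B\not\subseteq I\cup J$, since otherwise connectivity would force
$B\subseteq J$. Given $\xi$, the signs $Y_{B,i}$ with $i\in B\cap(I\cup J)$ are thus a
proper subfamily of the signs of $B$, and so they are independent and uniform.
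Different members of $\B$ are independent given $\xi$. Hence, given $(\xi,\X_I)$, all
signs in $\X_J$ are independent and uniform. So $\X_J$ is independent of $\X_I$.
\end{proof}

We will also use two simple facts. First, if independent $G$-dependent vectors are
\emph{stacked}, so that the $i$-th variable lists all their $i$-th variables, the
result is $G$-dependent. Second, a function $f$ that is $\cc$-Lipschitz on a nonempty
subset $C$ of a finite product space has the $\cc$-Lipschitz extension
$\y\mapsto\min_{\x\in C}\big(f(\x)+c(\{i:x_i\ne y_i\})\big)$.

\paragraph{The lower bound.}
Take brambles $\B_j$ with disjoint vertex sets $U_j$ and orders $b_j$. Stack
independent vectors given by Lemma~\ref{lm:secret}, with signs $\xi_j$, and put
$f=\frac12\sum_jb_j\xi_j$ on the support. If two points $\x,\x'$ of the support differ
exactly on $S$, then
\[
|f(\x)-f(\x')|\le\sum_{j:\,\xi_j(\x)\ne\xi_j(\x')}b_j\le\sum_jc(S\cap U_j)\le c(S).
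\]
So $f$ extends to a $\cc$-Lipschitz function of variance $\frac14\sum_jb_j^2$, and
\eqref{eq:var} gives $K(G,\cc)\ge\Br(G,\cc)/4$.

\paragraph{The bound $\Gamma\le\eta^2\Br$.}
Write $b=\sqrt{\Br(G,\cc)}$. Let $U$ be a connected set and $\pi$ a nonzero
nonnegative weighting of $U$. The connected subsets of $U$ of weight more than
$\pi(U)/2$ pairwise intersect, so they form a bramble. Let $S(U,\pi)\subseteq U$ be a
set attaining its order. Every component of $U\setminus S(U,\pi)$ has weight at most
$\pi(U)/2$. For pairwise disjoint sets $U$ with any such weightings $\pi_U$, the
definition of $\Br$ gives
\begin{equation}\label{eq:level}
\sum_Uc(S(U,\pi_U))^2\le b^2.
\end{equation}

Put $S_U=S(U,\one)$. Let $\U_0$ be the set of components of $G$, and let $\U_{j+1}$
consist of the components of the sets $U\setminus S_U$ with $U\in\U_j$. The members of
$\U_j$ are disjoint and have at most $n2^{-j}$ vertices, so at most $\eta$ levels are
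nonempty. Let $g_j^2=\sum_{U\in\U_j}\Gamma(G[U],\cc)$. Delete $S_U$ from each $U$ and
split the rest into components. Minkowski's inequality and \eqref{eq:level} give
$g_j\le b+g_{j+1}$. Hence $\sqrt{\Gamma(G,\cc)}\le g_0\le\eta b$.

\paragraph{The bound $\Gamma\le\eta(7\Delta+2)^2\Br$.}
Let $N(U)$ be the set of vertices outside $U$ with a neighbour in $U$. For $u\in U$
let $\pi_U(u)$ be the sum of $c_v$ over the neighbours $v\notin U$ of $u$, and put
$z(U)=\pi_U(U)\ge c(N(U))$. Repeat the construction of the levels with
$S_U=S(U,\one)\cup S(U,\pi_U)$, omitting the second set if $z(U)=0$. Again at most
$\eta$ levels are nonempty, and now $\sum_{U\in\U_j}c(S_U)^2\le4b^2$.

For a component $U'$ of $U\setminus S_U$, write $z(U')=\pi_U(U')+y(U')$, where $y(U')$
accounts for the edges from $U'$ to $S_U$. Then
\[
\sum_{U'}\pi_U(U')^2\le z(U)^2/2,\qquad\sum_{U'}y(U')\le\Delta\,c(S_U).
\]
So $z_j=(\sum_{U\in\U_j}z(U)^2)^{1/2}$ satisfies $z_0=0$ and
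$z_{j+1}\le z_j/\sqrt2+2\Delta b$. It follows that $z_j\le7\Delta b$ for all $j$.

Place the bag $S_U\cup N(U)$ at each node $U$ of the recursion forest, and join the
roots by a path. This is a tree decomposition. Indeed, each vertex lies in exactly one
$S_U$, and $N(U')$ lies in the bag of the parent of $U'$ (it is empty for a root), so
the bags containing a vertex form a subtree. An edge lies in the bag at which the
later of its ends is removed. By Minkowski's inequality each level contributes at most
$(2b+7\Delta b)^2$ to $\sum_tc(B_t)^2$. Now apply \eqref{eq:chain}.\qed

\subsection{Proof of Theorem~\ref{tm:tw}}\label{app:tw}

The lower bound and the two-valued function in (a) follow from (F1) and the
construction above, applied to a single bramble.

Suppose $\tw(G[U])+1\le\tau(|U|)$ for all nonempty $U$, with $\tau$ nondecreasing. Let
$g_j$ be the maximum of $\sqrt{\Gamma(G[U],\one)/|U|}$ over $0<|U|<2^j$, and $g_0=0$.
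If $2^j\le|U|<2^{j+1}$, then by (F2) we can delete at most $\tau(2^{j+1})$ vertices of
$U$ and leave components with fewer than $2^j$ vertices. Thus
$g_{j+1}\le g_j+2^{-j/2}\tau(2^{j+1})$, and
\[
\sqrt{\Gamma(G,\one)/n}\le\sum_{j=0}^{\lfloor\log_2n\rfloor}2^{-j/2}\tau(2^{j+1}).
\]
For $\tau(m)=\min\{m,k\}$ the sum consists of two geometric series with terms at most
$\sqrt{2k}$, so it is at most $2\sqrt{2k}/(1-2^{-1/2})<10\sqrt k$. This proves (a).
The choice $\tau(m)=am^\alpha$ proves (b) for $\alpha\ne1/2$.

For $\alpha=1/2$ we use nested dissection, following the idea of \cite{LRT}. Let
$\varphi(u)=u\ln(2u)$ for integers $u\ge1$, and $\varphi(0)=0$. Given
$Z\subseteq W\subseteq V$, put $u=|W\setminus Z|$ and $z=|Z|$. We claim that $G[W]$
has a tree decomposition in which some bag contains $Z$ and
\[
\sum_t|B_t|^2\le7z^2+9000a^2\varphi(u).
\]
Taking $W=V$ and $Z=\emptyset$ then finishes the proof, by \eqref{eq:chain}.

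We use lexicographic induction on $(u,z)$. If $u\le z$, one bag suffices. Otherwise
put $s=a\sqrt{2u}$. Let $Y=Z$ if $z\ge10s$, and $Y=W\setminus Z$ if not. By (F2) there
is a partition $W=S\cup W_1\cup W_2$ with $|S|\le s$, no edge between $W_1$ and $W_2$,
and $|Y\cap W_i|\le2|Y|/3$. Consider the pairs $Z_i=(Z\cap W_i)\cup S\subseteq
W_i\cup S$, with parameters $u_i,z_i$. Then $u_1+u_2\le u$. Decompositions for these
pairs, joined through a new bag $Z\cup S$ adjacent to bags containing $Z_1$ and $Z_2$,
give one for $Z\subseteq W$.

If $z\ge10s$, then $z_i\le(2/3+1/10)z<z$, so induction applies. We have
$\varphi(u_1)+\varphi(u_2)\le\varphi(u)$ and
\[
|Z\cup S|^2+7(z_1^2+z_2^2)\le1.21z^2+7\big(\sqrt5/3+\sqrt2/10\big)^2z^2\le7z^2.
\]
If $z<10s$, then $u_i\le2u/3$, so induction applies and
$\varphi(u_1)+\varphi(u_2)\le\varphi(u)-u\ln(3/2)$. Also
\[
|Z\cup S|^2+7(z_1^2+z_2^2)\le15(11s)^2=3630a^2u\le9000a^2u\ln(3/2).
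\]
In both cases the claim follows.\qed

\subsection{Proof of Theorem~\ref{tm:grid}}\label{app:grid}

The upper bound follows from Theorem~\ref{tm:tw}(b). For the lower bound we may make
all variables outside a subgrid constant. So assume $V=\{0,\dots,2^k-1\}^2$ with $k$
large, and put $r=\lceil\log_2k\rceil$. All implied constants are absolute. A
\emph{cluster} is a nonempty subset of $V$ that is connected when diagonal steps are
also allowed.

\paragraph{Step 1: the random vector.}
Let $Q\subseteq V$ range over the dyadic squares, and let $l_Q\in\{1,2,4,\dots,2^k\}$
be the number of vertices on a side of $Q$. A left--right path and a top--bottom path
in $Q$ always intersect. So the connected subsets of $Q$ that meet all four sides form
a bramble $\B_Q$. Stack independent vectors given by Lemma~\ref{lm:secret}, one for
each $\B_Q$, with signs $\xi_Q$. Call the result $\X$, and put
\[
H=\sum_Ql_Q\xi_Q,\qquad\text{so that}\quad\E H^2=(k+1)n.
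\]

For a cluster $C$, let $\mathcal Q(C)$ be the set of dyadic squares $Q$ that meet $C$
and have $l_Q\le|C|$. Suppose two points $\x,\x'$ of the support differ exactly on
$S$. Then
\begin{equation}\label{eq:cross}
\xi_Q(\x)\ne\xi_Q(\x')\quad\Longrightarrow\quad
Q\in\mathcal Q(C)\text{ for some maximal cluster }C\subseteq S.
\end{equation}
Indeed, $S$ meets every member of $\B_Q$, so $Q\setminus S$ lacks a left--right or a
top--bottom path. By planar duality for site percolation \cite[Chapter 2]{Kesten}, a
cluster in $S\cap Q$ then joins the other two sides. It has at least $l_Q$ vertices.

\paragraph{Step 2: walks are nearly straight at most scales.}
Let $m$ be a power of two, and let $\gamma:\{0,\dots,m\}\to\Z^2$ have steps of
Euclidean length at most $\sqrt2$. For a dyadic interval $I\subseteq[0,m]$ of length
$|I|\ge1$, let $\gamma_I$ be the affine function that agrees with $\gamma$ at the ends
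of $I$. Put $w_I=\max_{t\in I\cap\Z}|\gamma(t)-\gamma_I(t)|$, so that
$w_I\le\sqrt2|I|$.

\begin{lm}\label{lm:flat}
$\sum_Iw_I^2/|I|\le6m$.
\end{lm}

\begin{proof}
Let $\delta_I$ be the increment of $\gamma$ over $I$. If $|I|\ge2$, let $I',I''$ be
its halves, and let $d_I=|\delta_{I'}-\delta_{I''}|/2$ be the value of
$|\gamma-\gamma_I|$ at its midpoint. The parallelogram law gives
\[
\frac{4d_I^2}{|I|}=\frac{|\delta_{I'}|^2}{|I'|}+\frac{|\delta_{I''}|^2}{|I''|}
-\frac{|\delta_I|^2}{|I|}.
\]
This telescopes to $\sum_I4d_I^2/|I|\le2m$. Next, $w_I=0$ if $|I|=1$, and otherwise
$w_I\le d_I+\max\{w_{I'},w_{I''}\}$. Hence
$w_I^2\le3d_I^2+\frac32(w_{I'}^2+w_{I''}^2)$. Divide by $|I|$ and sum. The sum $W$ in
the lemma then satisfies $W\le\frac32m+\frac34W$.
\end{proof}

\paragraph{Step 3: covering by patches.}
For a set $P$ of dyadic squares put $v(P)=\sum_{Q\in P}l_Q^2$.

\begin{lm}\label{lm:patch}
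There is a finite indexed family of nonempty sets $P$ of dyadic squares, called
patches, with numbers $h(P)>0$ satisfying $\sum_Pe^{-h(P)}\le1/100$, such that the
following holds. For every cluster $C$ one can choose patches with
\[
\sum_{P\text{ chosen}}\sqrt{v(P)h(P)}=O(k^{1/4}\sqrt r\,|C|)
\]
so that the squares of $\mathcal Q(C)$ in no chosen patch satisfy $\sum l_Q=O(r|C|)$.
\end{lm}

\begin{proof}
Traverse a spanning tree of $C$ and then stand still. This gives a walk $\gamma$ as in
Step 2 with image $C$ and $m=2^a$ steps, where $2|C|\le m<4|C|$. Thus $a\le2k+1$. For
$0\le i\le a$, a piece of the walk with $2^i$ steps meets at most four dyadic squares
of side $2^i$. So the squares of $\mathcal Q(C)$ with side larger than $2^{a-3r}$
satisfy $\sum l_Q\le12rm$, and we need not cover them.

For each $J\in\{r,2r,4r,\dots\}$ with $3J\le a$ we build one patch that contains all
squares of $\mathcal Q(C)$ with
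\begin{equation}\label{eq:window}
2^{a-6J}<l_Q\le2^{a-3J}.
\end{equation}
These ranges cover all remaining sides. Note that $J\le k$.

By Lemma~\ref{lm:flat} there is an integer $j\in(a-2J,a-J]$ with
$\sum_{|I|=2^j}w_I^2\le6m2^j/J$. Let $I_1,\dots,I_N$ be the dyadic intervals of length
$2^j$, in order. Then $N=m2^{-j}\ge2^J\ge k$, and the Cauchy--Schwarz inequality gives
$\sum_pw_{I_p}\le m\sqrt{6/J}$. Put $\varepsilon=2^{j-r}$, so that
$\varepsilon\ge2^{a-3J}\ge1$ and $N\varepsilon\le m/k$. Let $z_p\in\varepsilon\Z^2$ be
obtained by rounding down the coordinates of $\gamma(p2^j)$, and let
$q_p=\lceil w_{I_p}/\varepsilon\rceil$. Define
\[
T=\bigcup_{p=1}^N\{u\in\Z^2:
\operatorname{dist}(u,[z_{p-1},z_p])\le(q_p+3)\varepsilon\}.
\]
The patch $P$ consists of the dyadic squares contained in $T$ that satisfy
\eqref{eq:window}; it is discarded if empty. Rounding moves each chord by at most
$\sqrt2\varepsilon$, and a square satisfying \eqref{eq:window} has diameter at most
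$\sqrt2\varepsilon$. So $P$ contains every such square that meets $C$.

The segments and the radii in the definition of $T$ are $O(2^j)$, so
\[
|T|=O\Big(2^j\sum_p(q_p+3)\varepsilon\Big)
=O\big(2^j(m/\sqrt J+m/k)\big)=O(2^jm/\sqrt J).
\]
Squares of equal side are disjoint, so $v(P)\le3J|T|=O(\sqrt J\,2^jm)$. Set
$h(P)=9rN$. Then $\sqrt{v(P)h(P)}=O(J^{1/4}\sqrt r\,m)$, and the sum over $J$ is
$O(k^{1/4}\sqrt r\,m)$.

Both $P$ and $h(P)$ are determined by the list $(N,a,J,z_0,\dots,z_N,q_1,\dots,q_N)$.
We index the family by the lists that arise from some cluster. Fix $N\ge k$. There are
at most $k(2k+1)4^k\le e^{3N}$ choices of $(a,J,z_0)$. Each coordinate of
$(z_p-z_{p-1})/\varepsilon$ is an integer in $[-2^r,2^r]$, and $0\le q_p\le2^{r+1}$.
So each $p$ contributes at most $(2^{r+1}+1)^3\le e^{5r}$ choices. There are therefore
at most $e^{8rN}$ lists, and $\sum_Pe^{-h(P)}\le\sum_{N\ge k}e^{-rN}\le1/100$ for
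large $k$.
\end{proof}

\paragraph{Step 4: sums over unions of patches.}

\begin{lm}\label{lm:good}
With probability at least $31/32$, every finite collection $P_1,\dots,P_s$ of patches
satisfies
\[
\Big|\sum_{Q\in P_1\cup\dots\cup P_s}l_Q\xi_Q\Big|
\le\frac32\sum_{p=1}^s\sqrt{v(P_p)h(P_p)}.
\]
\end{lm}

\begin{proof}
For a sequence of patches put $h_p=h(P_p)$ and $\lambda_p=\sqrt{h_p/v(P_p)}$. Let
$Z_p$ be the sum of $l_Q\xi_Q$ over $P_p\setminus(P_1\cup\dots\cup P_{p-1})$. These
sets are disjoint, so $\E\exp(\pm\sum_p\lambda_pZ_p)\le\exp(\frac12\sum_ph_p)$. By
Markov's inequality,
\begin{equation}\label{eq:seq}
\Big|\sum_p\lambda_pZ_p\Big|\le\frac32\sum_ph_p
\end{equation}
fails with probability at most $2\prod_pe^{-h_p}$. Summed over all finite sequences,
this is at most $2\sum_{s\ge1}100^{-s}<1/32$.

Suppose \eqref{eq:seq} holds for all sequences, and order the given collection so that
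$\lambda_1\le\dots\le\lambda_s$. For either fixed sign, the partial sums
$A_q=\sum_{p\le q}(\pm\lambda_pZ_p-\frac32h_p)$ are nonpositive. With
$\lambda_{s+1}^{-1}=0$, summation by parts gives
\[
\sum_{p=1}^s\Big(\pm Z_p-\frac{3h_p}{2\lambda_p}\Big)
=\sum_{q=1}^sA_q(\lambda_q^{-1}-\lambda_{q+1}^{-1})\le0.
\]
Since $h_p/\lambda_p=\sqrt{v(P_p)h_p}$, this is the assertion.
\end{proof}

\paragraph{Step 5: the Lipschitz function.}
Call a point of the support \emph{good} if its signs satisfy the conclusion of
Lemma~\ref{lm:good}. Let good points $\x,\x'$ differ exactly on $S$. Apply
Lemma~\ref{lm:patch} to each maximal cluster of $S$, and let $\mathcal R$ be the union
of all chosen patches. At each of $\x$ and $\x'$, the sum
$\sum_{Q\in\mathcal R}l_Q\xi_Q$ has absolute value $O(k^{1/4}\sqrt r\,|S|)$. By
\eqref{eq:cross}, the squares outside $\mathcal R$ whose signs differ satisfy
$\sum l_Q=O(r|S|)$. Therefore
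\[
|H(\x)-H(\x')|\le\kappa|S|,\qquad\text{where }\kappa=O(k^{1/4}\sqrt{\log k}).
\]
Let $f$ be a $\one$-Lipschitz extension of $H/\kappa$ from the good points.

Put $\sigma^2=(k+1)n$. As a weighted sum of independent signs, $H$ is symmetric and
$\E H^4\le3\sigma^4$. The Paley--Zygmund inequality gives
$\Pb(|H|\ge\sigma/2)\ge3/16$. So each of the events $f(\X)\ge\sigma/(2\kappa)$ and
$f(\X)\le-\sigma/(2\kappa)$ has probability at least $3/32-1/32=1/16$. By
\eqref{eq:var},
\[
K(G,\one)\ge\Var f(\X)\ge\frac{\sigma^2}{64\kappa^2}
=\Omega\Big(\frac{n\sqrt k}{\log k}\Big).
\]
Since $n=4^k$, the theorem follows.\qed

\section{Omitted Proofs in Section 4}\label{app:stab}

\begin{proof}[Proof of Theorem~\ref{tm:stab}]
Let $\Phi=R(f_\Sa)-\widehat R(f_\Sa)$. Replacing one sample point changes the loss at
any fixed $(x,y)$ by at most $2\beta_n$. So it changes $R(f_\Sa)$ by at most
$2\beta_n$ and $\widehat R(f_\Sa)$ by at most $2\beta_n+M/n$. Thus $\Phi$ is
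$\theta\one$-Lipschitz, as in \cite{BE}.

Following \cite{ZLWW}, let $\Sa^{(i)}$ be the sample without point $i$ and its
neighbours, and put
\[
g_i=R(f_{\Sa^{(i)}})-\ell(y_i,f_{\Sa^{(i)}}(x_i)),\qquad
b=2(\Delta+1)\beta_{n,\Delta}.
\]
Removing these points one at a time shows that $\Phi\le b+\frac1n\sum_ig_i$. The point
$(x_i,y_i)$ has law $\mathcal D$ and is independent of $\Sa^{(i)}$, so
$\E[g_i|\Sa^{(i)}]=0$. Hence $\E\Phi\le b$, and Theorem~\ref{tm:main} gives
\[
\Pb(\Phi\ge b+t)\le\exp\big(-2t^2/(\theta^2\Gamma(G,\one))\big).
\]

Given $\Sa^{(i)}$, the variable $g_i$ lies in an interval of length $M$, and $\Phi$
lies in an interval of length $\rho=(\Delta+1)\theta$. Put
\[
\mu_i(\lambda)=\frac{\E[g_ie^{\lambda\Phi}\mid\Sa^{(i)}]}
{\E[e^{\lambda\Phi}\mid\Sa^{(i)}]}.
\]
Then $\mu_i(0)=0$, and $\mu_i'(\lambda)$ is the covariance of $g_i$ and $\Phi$ under
the conditional law tilted by $e^{\lambda\Phi}$. By the Cauchy--Schwarz inequality it
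is at most $(M/2)(\rho/2)$. So
$\E[g_ie^{\lambda\Phi}]\le\frac14\lambda M\rho\,\E e^{\lambda\Phi}$ for $\lambda\ge0$,
and therefore
\[
\frac{d}{d\lambda}\ln\E e^{\lambda\Phi}
=\frac{\E[\Phi e^{\lambda\Phi}]}{\E e^{\lambda\Phi}}\le b+\frac{\lambda M\rho}4.
\]
Integrating gives $\E e^{\lambda(\Phi-b)}\le e^{\lambda^2M\rho/8}$, and hence
$\Pb(\Phi\ge b+t)\le\exp(-2t^2/(M\rho))$. The theorem follows by setting the smaller
of the two tail bounds equal to $\delta$.
\end{proof}

\end{document}
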